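# A SHORT PROOF OF CONCENTRATION INEQUALITIES FOR SUMS OF INDEPENDENT CONVEX RANDOM SETS WITH BOUNDED DEVIATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Minkowski averages of independent convex random sets in a separable Hilbert space, each within a fixed Hausdorff distance of its expectation. Norkin and Wets stated two exponential bounds for the distance from such an average to its expectation. We obtain both from one estimate of a second derivative and an induction. The second bound comes out sharper and without the assumption of identical distributions. The mean distance for sets with finitely many values is bounded by the Cauchy–Schwarz inequality. The finite dimensional clause of their theorem is false without a restriction on the size of the sets. We give a counterexample, and prove the clause with its original constants when the diameters of the expected sets are at most the sample size times the deviation bound.

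**Keywords:** concentration inequality, random set, Minkowski average, Hausdorff distance, support function.

## 1. Introduction

Non-asymptotic bounds for the Hausdorff distance $D_\nu$ between an average of $\nu$ independent random sets and its expectation go back to (Artstein, 1984), where the space is finite dimensional. The main result of (Norkin and Wets, 2012), their Theorem 4.1, concerns convex sets in a separable Hilbert space that deviate from their expectations by at most $b$. It consists of a Hoeffding type and a Bernstein type bound for $D_\nu-\mathbf ED_\nu$, and two estimates of $\mathbf ED_\nu$. That paper prints no proofs. The route it indicates passes through the bounded differences inequality, a refinement of the inequality of (Talagrand, 1996), and bounds for expected suprema of random functions.

The shortest route to the tail bounds that we know in the literature avoids Talagrand's inequality. One embeds the sets in a Banach space and decomposes the norm of the sum into martingale differences, following (Yurinskii, 1974) and (Pinelis and Sakhanenko, 1985); see (Pinelis, 1994, Lemma 5.2). The first bound then follows from Hoeffding's lemma, as in (McDiarmid, 1989), and the second from a separate Bernstein estimate. The customary tools for $\mathbf ED_\nu$ are symmetrization, Rademacher averages and nets.

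In the present paper the single line (2.3) replaces both exponential estimates, and one choice of a parameter gives both tail bounds. This part needs no embedding and no martingale decomposition. The estimates of $\mathbf ED_\nu$ need no symmetrization and no nets. We quote no concentration inequality, and use only basic facts on measurability and support functions.

The inequalities of Lemma 2.1 are not new, and its proof shortens the classical argument rather than departing from it. Comparison with a reference point is Yurinskii's idea. Integrating out one variable at a time is standard (Ledoux, 2001). The variance under an exponential change of measure is estimated in (Maurer, 2012, Lemmas 8 and 9), separately for the two types of bound and within the entropy method. The function $\varphi$ below is the usual sub-gamma bound (Boucheron *et al.*, 2013). The orthonormal basis argument in Section 4 is a standard way to compare norms on a finite dimensional function space. We borrow the averaging over a shrunken body from (Blum and Kalai, 1999).

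One clause cannot be proved as printed. The estimate of $\mathbf ED_\nu$ in $\mathbb R^m$ is stated in (Norkin and Wets, 2012) with no bound on the size of the sets, and in that form it fails for every $m\ge2$ (Example 4.2). We prove it when the expected sets have diameter at most $\nu b$, and also when the random sets have norm at most $b$. All other assertions of the theorem are proved under the original hypotheses, with the same or better constants.

## 2. A concentration inequality for functions of independent random variables

Throughout, $b$ and $\sigma$ are positive constants, and $(v,c)$ denotes either of the two pairs
$$(b^2,\,0),\qquad(\sigma^2,\,2b/3).$$

**2.1 Lemma.** Let $\xi_1,\dots,\xi_\nu$ be independent random variables in measurable spaces $\Xi_1,\dots,\Xi_\nu$, and let $f$ be a measurable real function on the product of these spaces. Suppose there are points $o_i\in\Xi_i$ and measurable functions $r_i:\Xi_i\to[0,b]$ such that $\mathbf Er_i(\xi_i)^2\le\sigma^2$ and
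$$|f(x_1,\dots,x_i,\dots,x_\nu)-f(x_1,\dots,o_i,\dots,x_\nu)|\le r_i(x_i)$$
for all $i$ and $x$. Put $F=f(\xi_1,\dots,\xi_\nu)$. Then, for $\theta\ge0$ with $c\theta<1$ and for $t>0$,
$$\ln\mathbf Ee^{\theta(F-\mathbf EF)}\le\nu\varphi(\theta),\qquad\text{where }\ \varphi(\theta)=\frac{v\theta^2}{2(1-c\theta)},\tag{2.1}$$
$$\mathbf P\{F\ge\mathbf EF+\sqrt{2\nu vt}+ct\}\le e^{-t}.\tag{2.2}$$

**Proof.** The hypothesis makes $f$ bounded. For $\nu=1$ put $\eta=F-f(o_1)$ and $\psi(s)=\ln\mathbf Ee^{s\eta}$. Since $|\eta|\le b$ and $\mathbf E\eta^2\le\sigma^2$, for $0\le s\le\theta$ we have
$$\psi''(s)\le\frac{\mathbf E\eta^2e^{s\eta}}{\mathbf Ee^{s\eta}}\le\min\{b^2,\ \sigma^2e^{2bs}\}\le\frac{v}{(1-cs)^3}=\varphi''(s).\tag{2.3}$$
For the second pair $(v,c)$, the last inequality is $e^{3cs}\le(1-cs)^{-3}$. Integrating twice from $0$ gives $\psi(\theta)-\theta\mathbf E\eta\le\varphi(\theta)$, which is (2.1).

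For $\nu>1$, the function $g(x_1,\dots,x_{\nu-1})=\mathbf Ef(x_1,\dots,x_{\nu-1},\xi_\nu)$ again satisfies the hypothesis. The case $\nu=1$, applied to the last variable, gives $\mathbf Ee^{\theta F}\le e^{\varphi(\theta)}\,\mathbf Ee^{\theta g}$. As $\mathbf Eg=\mathbf EF$, (2.1) follows by induction.

By Markov's inequality, the probability that $F-\mathbf EF$ is at least
$$\frac{t+\nu\varphi(\theta)}{\theta}=\frac t\theta+\frac{\nu v}{2(1/\theta-c)}$$
is at most $e^{-t}$. For $1/\theta=c+\sqrt{\nu v/(2t)}$ this level equals $ct+\sqrt{2\nu vt}$. ∎

## 3. Concentration inequalities for sums of random vectors

This section is needed only for the mappings of Section 5.

**3.1 Corollary.** Let $\xi_1,\dots,\xi_\nu$ be independent centered random vectors in a separable Hilbert space, with $\|\xi_i\|\le b$ and $\mathbf E\|\xi_i\|^2\le\sigma^2$. Then, for $t>0$,
$$\mathbf P\Big\{\Big\|\sum_i\xi_i\Big\|\ge\sigma\sqrt\nu+\sqrt{2\nu vt}+ct\Big\}\le e^{-t}.$$

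**Proof.** Take $f=\|\sum_ix_i\|$, $o_i=0$ and $r_i(x)=\|x\|$ in Lemma 2.1. Orthogonality gives $\mathbf EF^2\le\nu\sigma^2$. ∎

**3.2 Corollary.** Let $\lambda^\nu$ be the vector of relative frequencies in $\nu$ independent draws from a distribution $p=(p_1,p_2,\dots)$. Then, for $t>0$,
$$\mathbf P\{\sqrt\nu\,\|\lambda^\nu-p\|_{\ell^2}>1+t\}\le e^{-t^2/4}.$$

**Proof.** Represent the outcome $j$ by $e_j-p$, where $(e_j)$ is the standard basis of $\ell^2$. Its squared norm $1-2p_j+\|p\|^2$ is at most $2$ and has mean at most $1$. Apply Corollary 3.1 with $\sigma=1$, $(v,c)=(2,0)$ and $t^2/4$ in place of $t$. ∎

## 4. Concentration inequalities for random sets

Let $H$ be a real separable Hilbert space. For non-empty $A,B\subset H$ write
$$\Delta(A,B)=\sup_{a\in A}\operatorname{dist}(a,B),\qquad \mathbf H(A,B)=\max\{\Delta(A,B),\Delta(B,A)\},$$
$$h_A(u)=\sup_{a\in A}\langle u,a\rangle,\qquad \|A\|_\infty=\sup_{a\in A}\|a\|.$$
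The closed convex hull of $A$ is $coA$. Taking closures changes none of these quantities.

A random set $X$ has non-empty closed values, and $\operatorname{dist}(x,X)$ is measurable for every $x$. Its expectation $\mathbf EX$ is the set of means of its integrable selections. A random set is the closure of a sequence of measurable selections (Castaing and Valadier, 1977). Moreover, $\mathbf H(A,B)$ is the supremum of $|\operatorname{dist}(x,A)-\operatorname{dist}(x,B)|$ over a countable dense set of points $x$. Hence the functions of sets used below are jointly measurable.

The estimates of the mean use two standard facts; see (Hiai and Umegaki, 1977) and (Molchanov, 2005). First, $h_{\mathbf EX}(u)=\mathbf Eh_X(u)$ whenever $X$ has an integrable selection. Second, for convex sets at a finite Hausdorff distance,
$$\mathbf H(A,B)=\sup\{|h_A(u)-h_B(u)|:\ \|u\|\le1,\ h_B(u)<\infty\}.$$

**4.1 Theorem.** Let $X_1,\dots,X_\nu$ be independent random sets in $H$, and let $\bar X_i=\mathbf E\,coX_i$ be non-empty. Suppose that $\mathbf H(coX_i,\bar X_i)\le b$ almost surely and $\mathbf E\mathbf H^2(coX_i,\bar X_i)\le\sigma^2$ for all $i$. Put
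$$S=\frac1\nu\sum_icoX_i,\qquad\bar S=\frac1\nu\sum_i\bar X_i,\qquad D_\nu=\mathbf H(S,\bar S).$$

(a) For every $t>0$,
$$\mathbf P\Big\{D_\nu\ge\mathbf ED_\nu+b\sqrt{\frac{2t}\nu}\Big\}\le e^{-t},\qquad
\mathbf P\Big\{D_\nu\ge\mathbf ED_\nu+\sigma\sqrt{\frac{2t}\nu}+\frac{2tb}{3\nu}\Big\}\le e^{-t}.$$

(b) If the $X_i$ take values in a common collection of $N$ sets, then
$$\mathbf ED_\nu\le\min\{\sigma,b\}\sqrt{(N-1)/\nu}.$$

(c) If $H=\mathbb R^m$ and $\operatorname{diam}\bar X_i\le d<\infty$ for all $i$, then for $0<\varepsilon<1$
$$\mathbf ED_\nu\le\varepsilon(2b+d)+b\sqrt{2\ln(2\varepsilon^{-m})/\nu}.\tag{4.1}$$
If in addition $d\le\nu b$, or $\|X_i\|_\infty\le b$ almost surely for all $i$, then
$$\mathbf ED_\nu\le2b\sqrt m\,(1+\sqrt{\ln\nu})/\sqrt\nu.\tag{4.2}$$

In (Norkin and Wets, 2012) the second inequality of (a) is stated for identically distributed sets, with the larger quantity $\sqrt{\sigma^2+2\sigma b/\sqrt\nu}$ in place of $\sigma$. The bound corresponding to (b) is $2b\sqrt{N/\nu}$. Upper bounds for $\mathbf ED_\nu$ may of course be substituted in (a). The excluded case $\sigma=0$ is trivial, since then $D_\nu=0$ almost surely.

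**Proof.** (a) Adding the same set to two sets does not increase their Hausdorff distance. By the triangle inequality, replacing $A_i$ by the closure of $\bar X_i$ therefore changes
$$f(A_1,\dots,A_\nu)=\mathbf H\Big(\sum_icoA_i,\ \sum_i\bar X_i\Big)$$
by at most $r_i(A_i)=\mathbf H(coA_i,\bar X_i)$. Apply (2.2) on the spaces $\Xi_i=\{A:r_i(A)\le b\}$, where $F=\nu D_\nu$. The two pairs $(v,c)$ give the two inequalities.

For (b) and (c), note that $D_\nu\le b$. Let $U=\{u:\|u\|\le1,\ h_{\bar S}(u)<\infty\}$. For $u\in U$ the variables $\zeta_i(u)=h_{X_i}(u)-h_{\bar X_i}(u)$ are independent and centered, $|\zeta_i(u)|\le r_i(X_i)$, and
$$D_\nu=\sup_{u\in U}|Z(u)|,\qquad\text{where }\ Z(u)=h_S(u)-h_{\bar S}(u)=\frac1\nu\sum_i\zeta_i(u).$$

(b) We may work on the finite space of those values of $(X_1,\dots,X_\nu)$ that have positive probability. Let $\lambda_j$ be the relative frequency of the $j$-th set of the collection. Every $Z(u)$ is a linear combination of the $N$ variables $\lambda_j-\mathbf E\lambda_j$, whose sum is zero. Let $e_1,\dots,e_k$, with $k\le N-1$, be an orthonormal basis of their span in $L^2(\mathbf P)$. Expanding $Z(u)$ in this basis and applying the Cauchy–Schwarz inequality, we get at every outcome
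$$Z(u)^2\le\mathbf E[Z(u)^2]\sum_{l=1}^ke_l^2\le\frac{\min\{\sigma,b\}^2}{\nu}\sum_{l=1}^ke_l^2.$$
The right side does not depend on $u$. Hence $\mathbf ED_\nu^2\le\min\{\sigma,b\}^2k/\nu$.

(c) Now $U$ is the whole unit ball. For $x\in S$ and $y\in\bar S$ we have $\|x-y\|\le b+d$, so
$$\langle x,u\rangle+\langle y,w\rangle\le\langle x,w\rangle+\langle y,u\rangle+(b+d)\|u-w\|.$$
Taking suprema over $x$ and $y$ shows that $Z$ is Lipschitz with constant $b+d$. It is also positively homogeneous. Let $u^*\in U$ satisfy $|Z(u^*)|=D_\nu$. On the ball $(1-\varepsilon)u^*+\varepsilon U\subset U$ we then have
$$|Z|\ge(1-\varepsilon)D_\nu-\varepsilon(b+d)\ge D_\nu-\varepsilon(2b+d).$$
This ball has measure $\varepsilon^m$ under the uniform distribution $\mu$ on $U$. Thus, for $\theta>0$,
$$\varepsilon^me^{\theta(D_\nu-\varepsilon(2b+d))}\le\int_U\big(e^{\theta Z(u)}+e^{-\theta Z(u)}\big)\,\mu(du).$$
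Inequality (2.1) for the sums $\pm\sum_i\zeta_i(u)$, with $(v,c)=(b^2,0)$, gives $\mathbf Ee^{\pm\theta Z(u)}\le e^{\theta^2b^2/(2\nu)}$. Taking expectations and using Jensen's inequality, we obtain
$$\mathbf ED_\nu\le\varepsilon(2b+d)+\frac{\ln(2\varepsilon^{-m})}\theta+\frac{\theta b^2}{2\nu}.$$
Minimizing over $\theta$ gives (4.1).

For $\nu\le4$, (4.2) follows from $D_\nu\le b$. For $\nu\ge5$, either hypothesis lets us take $d\le\nu b$, because $\|X_i\|_\infty\le b$ implies $\operatorname{diam}\bar X_i\le2b$. With $\varepsilon=\nu^{-2}$, (4.1) yields
$$\frac{\sqrt\nu}{b}\,\mathbf ED_\nu\le\frac{\nu+2}{\nu^{3/2}}+\sqrt{2\ln2}+2\sqrt{m\ln\nu}\le0.63+1.18+2\sqrt{m\ln\nu},$$
which implies (4.2). ∎

For a fixed distribution of bounded sets in $\mathbb R^m$ satisfying the hypotheses, (4.2) thus holds for all $\nu\ge d/b$. The next example shows that some restriction on size is necessary. A related failure of the law of large numbers in infinite dimensions is established in (Kadets and Zavarzina, 2024).

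**4.2 Example.** Let $K=2^{\nu+1}$. Take distinct unit vectors $u_1,\dots,u_K$, and $R\ge1$ so large that $(R+1)\langle u_j,u_k\rangle\le R-1$ for $j\ne k$. With independent symmetric signs $\delta_{ik}=\pm1$, define the identically distributed sets
$$X_i=\{(R+\delta_{ik})u_k:\ 1\le k\le K\},\qquad\bar X=\mathbf E\,coX_i.$$
The support functions of any two realizations differ by at most $2$ on the unit ball, so we may take $b=\sigma=2$. Also $h_{X_i}(u_k)=R+\delta_{ik}$, whence $h_{\bar X}(u_k)=R$.

With probability $1-(1-2^{-\nu})^K\ge1-e^{-2}$, some $k$ has $\delta_{ik}=1$ for all $i$. The point $(R+1)u_k$ then belongs to $\frac1\nu\sum_iX_i$ and lies at distance at least $1$ from $\bar X$. Therefore
$$\mathbf P\{D_\nu\ge1\}\ge\mathbf P\Big\{\Delta\Big(\frac1\nu\sum_iX_i,\bar X\Big)\ge1\Big\}\ge1-e^{-2}>e^{-1}.\tag{4.3}$$

The construction is possible in $\mathbb R^m$ for each fixed $m\ge2$. Put $t=1$ and substitute the right side of (4.2) for $\mathbf ED_\nu$ in (a). Both thresholds then tend to zero as $\nu\to\infty$, so for large $\nu$ the resulting inequalities contradict (4.3). This disproves the unrestricted finite dimensional clause.

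With orthonormal $u_k$ and $R=1$, we also have $\|X_i\|_\infty\le2$. Then (4.3) disproves Theorem 4.2 of (Norkin and Wets, 2012), which bounds the one-sided deviation by $\sigma/\sqrt\nu+b\sqrt{2t/\nu}$ with probability at least $1-e^{-t}$.

Finally, (4.3) shows that the estimate $\mathbf ED_\nu\le\sigma/\sqrt\nu$, valid for vectors, fails for sets. So it cannot be used to turn the variance term $\sigma^2+2b\,\mathbf ED_\nu$ of Talagrand's inequality into $\sigma^2+2\sigma b/\sqrt\nu$. The proof of (a) does not meet this difficulty.

## 5. Concentration inequalities for mappings with a discrete distribution

The same lemma also yields Theorem 5.1 of (Norkin and Wets, 2012).

**5.1 Theorem.** Let $S_1,S_2,\dots$ be mappings on $X\subset\mathbb R^n$ with non-empty convex values in a Banach space. Put $M_j=\sup_{x\in X}\|S_j(x)\|_\infty$, and suppose that $M=(\sum_jM_j^2)^{1/2}<\infty$. Let $S^\nu$ be the Minkowski average of $\nu$ of these mappings, drawn independently with probabilities $p_j$, and let $\bar S=\sum_jp_jS_j$. Then, for $t>0$,
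$$\mathbf P\Big\{\sqrt\nu\,\sup_{x\in X}\mathbf H(S^\nu(x),\bar S(x))>(1+t)M\Big\}\le e^{-t^2/4}.$$
The same bound holds for the Hausdorff distance between the graphs of $S^\nu$ and $\bar S$.

**Proof.** By convexity, $S^\nu(x)=\sum_j\lambda_j^\nu S_j(x)$. For $s_j\in S_j(x)$, pair the point $\sum_j\lambda^\nu_js_j$ with $\sum_jp_js_j$. Every point of $S^\nu(x)$ and of $\bar S(x)$ occurs in such a pair, and paired points differ by at most
$$\sum_j|\lambda_j^\nu-p_j|M_j\le M\|\lambda^\nu-p\|_{\ell^2}.$$
Apply Corollary 3.2. The pairing keeps $x$ fixed, so it also bounds the distance between the graphs. ∎

## 6. Conclusions

For independent convex random sets with bounded deviations, both tail bounds of Norkin and Wets follow from the single estimate (2.3). Their bound on the mean for finitely many values follows from the Cauchy–Schwarz inequality. Their finite dimensional bound follows from a comparison of volumes when the expected sets have diameter at most $\nu b$, and it is false if the size of the sets is unrestricted. The constant $2/3$ in Theorem 4.1(a) is the one their theorem requires, and we do not claim that it is optimal.
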